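# SHARP EQUIVARIANCE ERROR EXPONENTS FOR THE REGULAR NON-LINEARITY: 4/3 AT ALMOST EVERY INPUT FOR LIPSCHITZ ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gauge equivariant networks often apply an activation by evaluating a band-limited SO(2) feature at $N$ angles and transforming the activated values back to Fourier modes. For a Lipschitz activation, the known bound on the equivariance error of this layer is $O(1/N)$. We show that for every Lipschitz activation, all fixed band limits and Lebesgue almost every input, the error is $o(N^{-4/3}\log N)$, uniformly over gauge transformations. The exponent is optimal: for one Lipschitz activation, every larger exponent fails at every non-constant input. With $r$ bounded derivatives, the optimal exponent is $r+1/3$. We also give two bounds that hold at every input. The first has the optimal joint dependence on $N$ and the output band limit. The second shows that the error averaged over $N\in[M,2M)$ is $O(M^{-3/2})$, which is optimal in $M$. The main tool is an $L^6$ maximal estimate for oscillatory integrals.

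## 1 INTRODUCTION

Networks that process signals on spheres and meshes express their features in local frames, and their predictions should not depend on the choice of frames. Convolutions can satisfy this requirement exactly. Pointwise activations are harder to accommodate, because they create high frequencies that alias when the feature is sampled.

The paper *Gauge Equivariant Spherical CNNs*, cited below as GESC, analyses a layer of this kind called the regular non-linearity. Its Theorem 1 bounds the equivariance error of a Lipschitz activation by $O((BB'+B'^2)/N)$ times the norm of the input. Here $B$ and $B'$ are the input and output band limits, and $N$ is the number of samples. This leaves two questions. Firstly, is the bound optimal in the worst case? Secondly, does the worst case describe what happens to a fixed feature as $N$ grows?

We answer both, for the same layer and in the same norm. For Lipschitz activations:

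*(i)* At almost every input, the error is $o(N^{-4/3}\log N)$, and the exponent $4/3$ cannot be increased. This is our main result (Theorems 1 and 2).

*(ii)* At every input, the factor $BB'+B'^2$ can be replaced by $B\sqrt{B'+1}$. The resulting dependence on $B'$ and $N$ is optimal, and the exceptional set in *(i)* cannot be removed (Theorem 3).

*(iii)* At every input and for fixed band limits, the mean error over $N\in[M,2M)$ is $O(M^{-3/2})$, which is optimal in $M$ (Theorem 3).

The bound in *(i)* is asymptotic, and its constant depends on the input and the activation. We do not determine whether its logarithm is needed. The bounds in *(ii)* and *(iii)* have explicit constants.

## 2 RELATED WORK

**Sampled non-linearities.** The bound of GESC reappears in de Haan et al. (2021). It is the best earlier bound we know of for this layer with a general Lipschitz activation. Franzen & Wand (2021) obtain exact equivariance for polynomial activations by oversampling, and study other activations empirically. Inal & Cesa (2024) change the layer by adapting the samples to the input. We change neither the layer nor the class of activations. Particular activations can do better than the class. For the ReLU, the activated signal has a derivative of bounded variation, and the classical decay of its Fourier coefficients gives $O(N^{-2})$.

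**Quadrature.** The aliasing formula and the Cauchy–Schwarz argument behind *(ii)* are standard for the trapezoidal rule. The gain of half an order from randomizing the number of nodes goes back to Bakhvalov (1961); see Kritzer et al. (2019). Our proof of *(iii)* adapts this idea. Such averaging allows exceptional values of $N$, whereas Theorem 1 controls all large $N$ at once.

**Oscillatory integrals.** Our maximal estimate builds on the $L^2$ theory of Hörmander (1973). Taking a power of an oscillatory integral and changing variables with a Vandermonde Jacobian is a standard method for Fourier restriction to curves (Christ, 1985). The closest work is Bak & Lee (2004), who treat variable-coefficient phases. We combine this method with a binary version of the broad–narrow decomposition of Bourgain & Guth (2011) to control a supremum over one parameter. The lower bound comes from the classical Airy behaviour of a cubic stationary point.

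## 3 THE REGULAR NON-LINEARITY

### 3.1 FEATURES & EQUIVARIANCE ERROR

A feature of type $\rho_0\oplus\dots\oplus\rho_B$ is a real trigonometric polynomial
$$x(\theta)=x_0+\sum_{m=1}^B x_\alpha(m)\cos m\theta+x_\beta(m)\sin m\theta .$$
We write $\mathcal T_B\simeq\mathbb R^{2B+1}$ for the space of these features, with Lebesgue measure, and assume $B\ge1$. A gauge transformation acts by $\tau_\delta x=x(\cdot+\delta)$. As in GESC,
$$\|x\|_1=|x_0|+\sum_m\big(|x_\alpha(m)|+|x_\beta(m)|\big),\qquad \|\partial x\|_1=\sum_m m\big(|x_\alpha(m)|+|x_\beta(m)|\big).$$
Fourier coefficients $\hat y(k)$ and the norm $\|y\|_2$ refer to the measure $d\theta/2\pi$. In particular,
$$\sqrt2\,\|x'\|_2\le\|\partial x\|_1\le B\|x\|_1 .$$

Let $f:\mathbb R\to\mathbb R$ be an activation. Throughout, $B'\ge0$, $N>2B'$, $N\ge2$ and $\theta_j=2\pi j/N$. The regular non-linearity is
$$R_N(x)(\theta)=\sum_{|m|\le B'}\Big(\frac1N\sum_{j=0}^{N-1}f(x(\theta_j))e^{-im\theta_j}\Big)e^{im\theta},$$
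and its equivariance error is
$$E_N(f,x)=\sup_\delta\|R_N(\tau_\delta x)-\tau_\delta R_N(x)\|_1 .$$
If $f$ has Lipschitz constant $L_f$, Theorem 1 of GESC states that
$$E_N(f,x)\le\frac{4\pi L_f}{N}\Big(\big(2B'+\tfrac12\big)\|\partial x\|_1+B'(B'+1)\|x\|_1\Big).\tag{1}$$

### 3.2 ALIASING

Put $y=f\circ x$. When $y$ is Lipschitz, its Fourier series converges absolutely. Inserting the series into $R_N$ shows that the $m$-th coefficient of $D=R_N(\tau_\delta x)-\tau_\delta R_N(x)$ is
$$D_m(\delta)=e^{im\delta}\sum_{l\ne0}\hat y(m+lN)\,(e^{ilN\delta}-1),\qquad |m|\le B'.\tag{2}$$

**Lemma 1.** *If $y=f\circ x$ is Lipschitz, then*
$$\sum_{|m|\le B'}|\hat y(N+m)|\le E_N(f,x)\le2\sqrt2\sum_{|m|\le B'}\sum_{l\ne0}|\hat y(m+lN)|.$$

*Proof.* Since $D$ is real, $\sum_m|D_m|\le\|D\|_1\le\sqrt2\sum_m|D_m|$. The upper bound follows from Eq. 2. The number $\hat y(N+m)$ is the $N$-th Fourier coefficient of $\delta\mapsto e^{-im\delta}D_m(\delta)$, so its modulus is at most the mean of $|D_m(\delta)|$. Summing over $m$ gives the lower bound. $\square$

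## 4 EQUIVARIANCE ERROR BOUNDS

### 4.1 ALMOST EVERY INPUT

The case $r=1$ of the next theorem has the same hypothesis on $f$ as Eq. 1.

**Theorem 1.** *Let $B,r\ge1$ be integers, and let $f\in C^{r-1}(\mathbb R)$ have a Lipschitz derivative of order $r-1$. For almost every $x\in\mathcal T_B$ there is a sequence $\gamma_N\to0$, depending only on $f$, $r$ and $x$, such that*
$$E_N(f,x)\le\gamma_N\,(2B'+1)\,\frac{\log N}{N^{r+1/3}}$$
*for all $B'\ge0$ and all $N>2B'$ with $N\ge2$.*

The null set may depend on $f$. The conclusion holds with probability one for any input distribution that has a density. For a Lipschitz activation, fixed band limits and such an input, error $\varepsilon$ is reached with $O(\varepsilon^{-3/4}\log^{3/4}(1/\varepsilon))$ samples as $\varepsilon\to0$. Eq. 1 asks for order $1/\varepsilon$.

The exponent cannot be improved at even one non-constant input.

**Theorem 2.** *Let $r\ge1$, and let $\varepsilon_N>0$ tend to zero. There is an $f\in C^r(\mathbb R)$, with bounded derivatives up to order $r$, such that for all $B\ge1$, $B'\ge0$ and every non-constant $x\in\mathcal T_B$,*
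$$\limsup_{N\to\infty}\frac{N^{r+1/3}E_N(f,x)}{\varepsilon_N}=\infty .$$

The exponent has a simple informal explanation. If $f(u)=\cos Mu$, the local frequency of $f\circ x$ is $Mx'(\theta)$. Near a maximum of $x'$ it is effectively constant on an interval of length $M^{-1/3}$, which produces a Fourier coefficient of that size. The work lies in showing that, at a typical input, no bounded function in place of the cosine does substantially worse. Appendices B and C prove Theorem 1, and Appendix D proves Theorem 2.

### 4.2 EVERY INPUT

**Theorem 3.** *Let $f$ have Lipschitz constant $L_f$, and let $x\in\mathcal T_B$.*

*(a) For $N>2B'$,*
$$E_N(f,x)\le\frac{\pi L_f\sqrt{8B'+2}}{N}\|x'\|_2\le\frac{\pi L_f\sqrt{4B'+1}}{N}\|\partial x\|_1 .$$

*(b) For every integer $M\ge2$ with $M>2B'$,*
$$\frac1M\sum_{N=M}^{2M-1}E_N(f,x)\le\frac{30\,(2B'+1)L_f\|x'\|_2}{M^{3/2}} .$$

*(c) Let $x=\cos\theta$. For each $B'$ and $N$, some 1-Lipschitz $f$ has $E_N(f,x)\ge\sqrt{2B'+1}/(11N)$. For each $B'$ and $M$, some 1-Lipschitz $f$ makes the mean in (b) at least $M^{-3/2}/14$. There is also a single 1-Lipschitz $f$ with $E_N(f,x)\ge1/(4N\log_2N)$ for infinitely many $N$.*

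Part (a) removes the second term of Eq. 1 and divides the first by $2\sqrt{4B'+1}$. The last statement of (c) shows that Theorem 1 would be false with "every" in place of "almost every". The proof is in Appendix A.

## 5 CONCLUSION

For Lipschitz activations and fixed band limits, the equivariance error of the regular non-linearity has three optimal exponents. The exponent is $1$ in the worst case, $4/3$ at almost every input, and $3/2$ after averaging over the number of samples. A logarithmic gap remains between Theorems 1 and 2. We leave open whether the error is $o(N^{-4/3})$ almost everywhere.

## REFERENCES

- *Gauge Equivariant Spherical CNNs* (GESC). Manuscript. Theorem 1, Appendix E.
- J.-G. Bak and S. Lee. Estimates for an oscillatory integral operator related to restriction to space curves. *Proc. Amer. Math. Soc.* 132:1393–1401, 2004.
- N. S. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.* 1, 1961.
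- J. Bourgain and L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. *Geom. Funct. Anal.* 21, 2011.
- M. Christ. On the restriction of the Fourier transform to curves: endpoint results and the degenerate case. *Trans. Amer. Math. Soc.* 287, 1985.
- P. de Haan, M. Weiler, T. Cohen and M. Welling. Gauge equivariant mesh CNNs: anisotropic convolutions on geometric graphs. *ICLR*, 2021. arXiv:2003.05425.
- D. Franzen and M. Wand. Nonlinearities in steerable SO(2)-equivariant CNNs. arXiv:2109.06861, 2021.
- L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11, 1973.
- B. Inal and G. Cesa. Adaptive sampling for continuous group equivariant neural networks. arXiv:2409.08741, 2024.
- P. Kritzer, F. Y. Kuo, D. Nuyens and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* 240, 2019. arXiv:1706.04502.

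## A BOUNDS AT EVERY INPUT

*Proof of Theorem 3.* Put $b(k)=|k\hat y(k)|$, so that $\sum_kb(k)^2=\|y'\|_2^2\le L_f^2\|x'\|_2^2$.

**(a)** By Eq. 2 and Cauchy–Schwarz,
$$|D_m(\delta)|^2\le\frac{S(m/N,N\delta)}{N^2}\sum_{l\neq0}b(m+lN)^2,\qquad S(\alpha,t)=\sum_{l\ne0}\frac{2-2\cos lt}{(l+\alpha)^2}.$$
Pairing $l$ with $-l$ shows that $S$ is even in $\alpha$ and non-decreasing for $0\le\alpha\le1/2$. For $0\le t\le2\pi$, the Fourier series of the triangle wave gives $\sum_l e^{i(l+1/2)t}(l+\frac12)^{-2}=\pi(\pi-t)$. Hence
$$S(\tfrac12,t)=2\pi^2-2\pi(\pi-t)\cos(t/2)\le2\pi^2 .$$
The frequencies $m+lN$ are distinct because $N>2B'$. Summing over $m$ yields $\|D\|_2\le\sqrt2\,\pi L_f\|x'\|_2/N$. Finally, $\|D\|_1\le\sqrt{4B'+1}\,\|D\|_2$ by Cauchy–Schwarz.

**(b)** For $n\ne0$, let $w(n)$ be the sum of $1/|l|$ over all pairs $(l,N)$ with $lN=n$ and $M\le N<2M$. Since $|m+lN|\ge|l|M/2$, Lemma 1 gives
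$$\sum_NE_N\le\frac{4\sqrt2}{M}\sum_{|m|\le B'}\sum_{n\ne0}b(m+n)w(n)\le\frac{4\sqrt2}{M}(2B'+1)L_f\|x'\|_2\,\|w\|_{\ell^2}.$$
The positive solutions of $lN=l'N'$ are $(l,l')=j(N',N)/\gcd(N,N')$ with $j\ge1$. Therefore
$$\|w\|_{\ell^2}^2=\frac{\pi^2}{3}\sum_{N,N'}\frac{\gcd(N,N')^2}{NN'}\le\frac{\pi^2}{3M^2}\sum_{d<2M}d^2\Big(\frac{2M}d\Big)^2\le\frac{8\pi^2}{3}M .$$
The claim follows from $4\sqrt2\sqrt{8\pi^2/3}<30$.

**(c)** Let $\mathcal K$ be a finite set of positive integers. For signs $\sigma_k$, choose a 1-Lipschitz $f$ with $f'(\cos\theta)=\operatorname{sign}\sum_{k\in\mathcal K}\sigma_k\sin k\theta$ almost everywhere on $(0,\pi)$. Since $b(k)=\frac1\pi\big|\int_0^\pi f'(\cos\theta)\sin\theta\sin k\theta\,d\theta\big|$, we have
$$\sum_{k\in\mathcal K}b(k)\ge\frac1\pi\int_0^\pi\sin\theta\,\Big|\sum_{k\in\mathcal K}\sigma_k\sin k\theta\Big|\,d\theta .$$
For independent random signs, Khintchine's inequality gives
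$$\mathbb E\Big|\sum_k\sigma_k\sin k\theta\Big|\ge\Big(\frac13\sum_k\sin^2k\theta\Big)^{1/2}\ge\frac{1}{\sqrt{3|\mathcal K|}}\sum_k\sin^2k\theta .$$
Also $\frac1\pi\int_0^\pi\sin\theta\sin^2k\theta\,d\theta\ge\frac1\pi\int_0^\pi\sin^2\theta\sin^2k\theta\,d\theta\ge\frac14$. So some choice of signs has $\sum_{k\in\mathcal K}b(k)\ge\sqrt{|\mathcal K|}/7$. The first two statements follow from Lemma 1, with $\mathcal K=\{N-B',\dots,N+B'\}$ and $\mathcal K=\{M,\dots,2M-1\}$.

For the last statement, put $N_j=2^{2^j}$ and choose a 1-Lipschitz $f$ with $f'(\cos\theta)=\sum_{j\ge1}2^{-j}\cos((N_j-1)\theta)$. Then $b(N_j)=2^{-j}/4=1/(4\log_2N_j)$, and Lemma 1 applies. $\square$

## B A MAXIMAL ESTIMATE FOR OSCILLATORY INTEGRALS

Let $P\subset\mathbb R^d$ be compact, let $T=T_1\times T'\subset\mathbb R\times\mathbb R^2$ be a compact box, and let $I$ be a compact interval. We write $t=(t_1,t_2,t_3)$. For a phase $\Phi(p,t,u)$, define
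$$W=\det\big(\partial_{t_i}\partial_u^j\Phi\big)_{i,j=1}^3 .$$

**Lemma 2.** *Let $\Phi$ be real-valued and real-analytic near $P\times T\times I$, with $W\ne0$ on this set. Let $g:I\to\mathbb C$ be Borel with $|g|\le1$. Let $a(t,u)$ be continuous, with each $a(t,\cdot)\in C^2(\mathbb R)$ supported in $I$ and of $C^2$ norm at most one. Then for all $p\in P$ and $\lambda>0$,*
$$\Big\|\sup_{t_1\in T_1}\Big|\int_Ig(u)a(t,u)e^{-i\lambda\Phi(p,t,u)}du\Big|\,\Big\|_{L^6(T')}\le C\lambda^{-1/3}\log^{2/3}(2+\lambda),$$
*where $C$ depends only on $\Phi$, $P$, $T$ and $I$.*

*Proof.* We may assume $\lambda\ge2$. Expand $a(t,u)=\sum_na_n(t)e^{2\pi inu/|I|}$ on $I$, where $|a_n(t)|\le C/(1+n^2)$. Absorbing the exponentials into $g$ reduces the problem to $a=1$.

By compactness we can cut $P$, $T$ and $I$ into finitely many small pieces. It therefore suffices to work in a sufficiently small neighborhood of one point $(p_*,t_*,u_*)$. We take $u_*=0$ and $|I|\le1$, and omit $p$ from the notation. All constants below are uniform in $p$.

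**Step 1: a trilinear estimate.** For $\mathbf u=(u_1,u_2,u_3)$, let $e(\mathbf u)\in\mathbb R^3$ be the vector of elementary symmetric polynomials. The map $e$ is at most six-to-one, and its Jacobian has modulus $V(\mathbf u)=\prod_{i<j}|u_i-u_j|$.

Extend $\Phi$ holomorphically in $u$ and fix a small circle around $0$. For small $s\in\mathbb R^3$, put
$$Q_s(z)=z^3-s_1z^2+s_2z-s_3,\qquad\Psi(t,s)=\frac1{2\pi i}\oint\Phi(t,z)\frac{Q_s'(z)}{Q_s(z)}\,dz .$$
This function is real-valued and analytic, and the residue theorem gives $\Psi(t,e(\mathbf u))=\sum_j\Phi(t,u_j)$.

At $s=0$ we have $\partial_{s_j}(Q_s'/Q_s)=(-1)^{j+1}jz^{-j-1}$. Hence $\partial_{s_j}\Psi(t,0)=(-1)^{j+1}\partial_u^j\Phi(t,0)/(j-1)!$, and the mixed Hessian of $\Psi$ at the base point has determinant $-W/2\ne0$. On a small convex neighborhood it follows that
$$|\nabla_t\Psi(t,s)-\nabla_t\Psi(t,s')|\ge c|s-s'| .$$
Moreover, each $t$-derivative of $\Psi(t,s)-\Psi(t,s')$ is $O(|s-s'|)$.

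Let $\Omega\subset I^3$ be Borel and let $|G|\le1$. Suppose that $b(t,\mathbf u)$ and its $t$-derivatives up to order four are bounded by $A$, for $\mathbf u\in\Omega$ and $t$ in a fixed neighborhood of $T$. We claim that
$$\int_T\Big|\int_\Omega G(\mathbf u)b(t,\mathbf u)e^{-i\lambda\Psi(t,e(\mathbf u))}d\mathbf u\Big|^2dt\le CA^2\lambda^{-3}\int_\Omega\frac{d\mathbf u}{V(\mathbf u)} .\tag{3}$$
To see this, insert a smooth non-negative cutoff equal to one on $T$, expand the square, and integrate by parts four times in $t$. The left side is then at most
$$CA^2\iint_{\Omega\times\Omega}\big(1+\lambda|e(\mathbf u)-e(\mathbf u')|\big)^{-4}d\mathbf u\,d\mathbf u' .$$
Since $2\le V(\mathbf u')/V(\mathbf u)+V(\mathbf u)/V(\mathbf u')$ and the kernel is symmetric, we may insert the factor $V(\mathbf u')/V(\mathbf u)$. The substitution $s'=e(\mathbf u')$ bounds the inner integral by $C\lambda^{-3}/V(\mathbf u)$. This proves Eq. 3.

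**Step 2: the supremum on one dyadic interval.** For an interval $J\subset I$, write $F_J(t)=\int_Jg(u)e^{-i\lambda\Phi(t,u)}du$. Let $J$ have length $\ell$, midpoint $u_J$ and halves $J^-,J^+$. Put
$$H_J=F_JF_{J^-}F_{J^+},$$
which is an integral over $J\times J^-\times J^+$. Let $\Omega_J$ be the part of this product where all three distances $|u_i-u_j|$ are at least $1/\lambda$. The remaining part contributes $O(\ell^2/\lambda)$ to $H_J$.

Order the coordinates of a point of $\Omega_J$, and call the consecutive gaps $d_1,d_2$. Then $V=d_1d_2(d_1+d_2)$. The triple straddles $u_J$, so for fixed gaps its smallest coordinate ranges over an interval of length at most $d_1+d_2$. Thus
$$\int_{\Omega_J}\frac{d\mathbf u}{V}\le6\int_{1/\lambda}^1\int_{1/\lambda}^1\frac{dd_1\,dd_2}{d_1d_2}=6\log^2\lambda .$$

Let $h_J(t)$ be the contribution of $\Omega_J$ to $H_J$, multiplied by $e^{3i\lambda\Phi(t,u_J)}$. Differentiating $h_J$ in $t_1$ introduces the amplitude
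$$b(t,\mathbf u)=-i\lambda\sum_j\big(\partial_{t_1}\Phi(t,u_j)-\partial_{t_1}\Phi(t,u_J)\big),$$
for which we can take $A=C\lambda\ell$. Eq. 3 therefore gives
$$\|h_J\|_{L^2(T)}\le C\lambda^{-3/2}\log\lambda,\qquad\|\partial_{t_1}h_J\|_{L^2(T)}\le C\lambda\ell\cdot\lambda^{-3/2}\log\lambda .$$
We now use $\sup_{T_1}|h|^2\le|T_1|^{-1}\int_{T_1}|h|^2+2\int_{T_1}|h||\partial_{t_1}h|$ and Cauchy–Schwarz to obtain
$$\int_{T'}\sup_{t_1}|H_J|^2\le C(1+\lambda\ell)\lambda^{-3}\log^2\lambda+C\ell^4\lambda^{-2}.$$

Let $\mathcal J_i$ consist of the $2^i$ dyadic subintervals of $I$ of length $2^{-i}|I|$. If $2^i\le\lambda^{1/3}$, summing over $J\in\mathcal J_i$ gives
$$\Big\|\sup_{t_1}\max_{J\in\mathcal J_i}|H_J|\Big\|_{L^2(T')}\le C\lambda^{-1}\log\lambda .\tag{4}$$

**Step 3: descent through the scales.** Complex numbers with $|z|\ge|z'|$ satisfy
$$|z+z'|^3\le|z|^3+6|z||z'||z+z'| .$$
Indeed, if $|z+z'|>|z|$, the difference of the cubes is at most $3|z+z'|^2|z'|$, and $|z+z'|\le2|z|$. Consequently,
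$$|F_J|^3\le\max\big(|F_{J^-}|,|F_{J^+}|\big)^3+6|H_J| .$$
Start at $I$ and pass to the half with the larger value $n=\lceil\frac13\log_2\lambda\rceil$ times. The last interval has length at most $\lambda^{-1/3}$. Therefore, at every $t$,
$$|F_I|^3\le\lambda^{-1}+6\sum_{i<n}\max_{J\in\mathcal J_i}|H_J| .$$
By Eq. 4, $\|\sup_{t_1}|F_I|^3\|_{L^2(T')}\le C\lambda^{-1}\log^2\lambda$. Taking cube roots finishes the proof. $\square$

## C FOURIER DECAY AT ALMOST EVERY INPUT

Let $\mathcal F$ be the space of integrable functions $h$ on the circle with $\hat h(k)=o(|k|^{-1/3}\log|k|)$ as $|k|\to\infty$. It is closed under multiplication by smooth functions $\chi$. This follows by splitting $\sum_j\hat\chi(j)\hat h(k-j)$ at $|j|=|k|/2$.

**Proposition 3.** *Let $B\ge1$, and let $g:\mathbb R\to\mathbb R$ be bounded and Borel. Then $h_x=(g\circ x)\,x'$ belongs to $\mathcal F$ for almost every $x\in\mathcal T_B$.*

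We assume $|g|\le1$. The Fourier coefficients of $h_x$ are Borel functions of $x$, and it suffices to consider $k>0$.

Call $\theta_*$ *good for $x$* if $\chi h_x\in\mathcal F$ for some smooth $\chi\ge0$ with $\chi(\theta_*)>0$. If every point is good, finitely many such cutoffs have a strictly positive sum. Dividing by that sum shows that $h_x\in\mathcal F$.

We will use the following criterion twice. Suppose that measurable functions $Y(\cdot,k)$ satisfy
$$\Big\|\max_{M\le k\le2M}|Y(\cdot,k)|\Big\|_{L^6}\le CM^{-1/3}\log^{2/3}(2+M)\qquad(M=2^n,\ n\ge1).\tag{5}$$
Then the series $\sum_n\big(n^{-1}2^{n/3}\max_{2^n\le k\le2^{n+1}}|Y|\big)^6$ has integral at most $C\sum_n n^{-2}$. Its terms tend to zero almost everywhere, so $Y(\cdot,k)=o(k^{-1/3}\log k)$ almost everywhere.

### C.1 REGULAR POINTS

**Lemma 4.** *There is a Borel null set $Z\subset\mathcal T_B$ such that, for $x\notin Z$, every $\theta$ with $x'(\theta)\ne0$ is good for $x$.*

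*Proof.* Fix $(x_*,\theta_*)$ with $x_*'(\theta_*)\ne0$. Let $\psi(x,u)$ be the local inverse of $x$ near $\theta_*$. It is jointly analytic near $(x_*,u_*)$, where $u_*=x_*(\theta_*)$. For $\xi_2,\xi_3\in\mathcal T_B$ to be chosen, put
$$x_{p,t}=p+t_2\xi_2+t_3\xi_3,\qquad\Phi(p,t,u)=t_1\psi(x_{p,t},u),\qquad t_1\in[1,2].$$
The derivative of $\psi$ in the direction $\xi$ is $-(\xi/x')\circ\psi$. The chain rule in $u$ acts on the first three derivatives by a triangular matrix with determinant $(\partial_u\psi)^6$. So at $p=x_*$, $t_2=t_3=0$ and $u=u_*$,
$$W=t_1^2(\partial_u\psi)^6\,\Delta,$$
where $\Delta$ is the determinant of the first three derivatives of $\theta$, $\xi_2/x_*'$ and $\xi_3/x_*'$ at $\theta_*$. We can arrange that $\Delta\ne0$:

- If $B\ge2$, take $\xi_2=1-\cos(\theta-\theta_*)$ and $\xi_3=\xi_2\sin(\theta-\theta_*)$. These vanish at $\theta_*$ to orders exactly two and three, so the matrix is triangular with non-zero diagonal.
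- If $B=1$, write $x_*=\mu+R\sin(\theta-\phi)$, and take $\xi_2=1$ and $\xi_3=\sin(\theta-\phi)$. The identity $\sec''\tan'''-\sec'''\tan''=2\sec^3$ gives $\Delta=2R^{-2}\sec^3(\theta_*-\phi)$.

Choose a closed ball $P$ around $x_*$, a square $T'$ around $0$ and an interval $I$ around $u_*$ on which $W\ne0$. Shrink $P$ and $T'$ if necessary, and choose a smooth $\chi\ge0$ with $\chi(\theta_*)>0$ and small support. Then, for every $x=x_{p,t}$,
$$\int\chi h_xe^{-ik\theta}d\theta=\pm\int_Ig(u)\chi(\psi(x,u))e^{-ik\psi(x,u)}du ,$$
and the amplitude $\chi\circ\psi$ is supported in $I$ with uniformly bounded $C^2$ norm.

Lemma 2, with $\lambda=M$ and $t_1=k/M$, gives Eq. 5 on $T'$ for each $p$. Thus $\chi h_{x_{p,t}}\in\mathcal F$ for every $p$ and almost every $(t_2,t_3)$. By Fubini's theorem there are arbitrarily small $(t_2,t_3)$ for which this holds for almost every $p$. Hence $\chi h_x\in\mathcal F$ for almost every $x$ in an open neighborhood $U$ of $x_*$.

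Countably many of the open sets $U\times\{\chi>0\}$ cover $\{(x,\theta):x'(\theta)\ne0\}$. Let $Z$ be the union of their exceptional sets. $\square$

### C.2 CRITICAL POINTS

Call $x_*$ *generic* if $x_*''\ne0$ at every zero of $x_*'$ and, when $B\ge2$, also $x_*'''\ne0$ at every such zero. Almost every input is generic. Indeed, the other inputs lie in the rotations of at most two subspaces of codimension two, and these form a null set.

**Lemma 5.** *Let $x_*$ be generic and $x_*'(\theta_*)=0$. For almost every $(\mu,R)\in\mathbb R\times(0,\infty)$, the point $\theta_*$ is good for $\mu+Rx_*$.*

*Proof.* We may assume that $\theta_*=0$. Replacing $(x_*,g)$ by $(-x_*,g(-\,\cdot))$ if necessary, we may also assume that $0$ is a local minimum. Near $0$, write $x_*(\theta)-x_*(0)=w(\theta)^2$, with $w$ analytic and $w'(0)>0$. The inverse $\Theta$ of $w$ has the form
$$\Theta(z)=c_1z+z^q\Lambda(z),\qquad c_1\ne0,\quad\Lambda(0)\ne0,\quad q\in\{2,3\},$$
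with $\Lambda$ analytic. For $B\ge2$ we have $q=2$, because $x_*'''(0)\ne0$. For $B=1$, the function $\Theta$ is a rescaled arcsine and $q=3$.

After replacing $x_*$ by each of $4^nx_*$, $n\in\mathbb Z$, it suffices to treat the inputs that near $0$ equal
$$x=v+\rho^{-2}w^2,\qquad v\in\mathbb R,\quad\rho\in[1,2].$$
Let $\varphi\ge0$ be smooth and even, with $\varphi(0)>0$ and support in $[-\zeta_0,\zeta_0]$. The small number $\zeta_0<1$ is fixed below. Take $\chi=\varphi\circ w$ near $0$, and $\chi=0$ elsewhere. The part of $\int\chi h_xe^{-ik\theta}d\theta$ with $\theta>0$ is
$$Y(v,\rho,k)=\int_v^\infty g(u)\,\varphi\big(\rho\sqrt{u-v}\big)\,e^{-ik\Theta(\rho\sqrt{u-v})}du .$$
The part with $\theta<0$ has the same form up to sign, with $\Theta(-z)$ in place of $\Theta(z)$. The same argument applies to it, so we treat only $Y$.

**Dyadic pieces.** Choose a smooth $\beta$ supported in $[2,16]$ with $\sum_{\zeta\in2^{\mathbb Z}}\beta(s/\zeta^2)=1$ for $s>0$. Let $Y_\zeta$ be $Y$ with the factor $\beta((u-v)/\zeta^2)$ inserted. Only $\zeta\le\zeta_0$ contributes.

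Fix such a $\zeta$, put $\eta=\zeta^{q-1}$, and fix $v_0\in\mathbb R$. For $M\le k\le2M$ and $v\in[v_0,v_0+\zeta^2\eta]$, substitute
$$u=v_0+\zeta^2s,\qquad v=v_0+\zeta^2\eta t_2,\qquad\rho=t_3,\qquad k\rho=M(\kappa+\eta t_1).$$
Here $t\in T=[0,1]^2\times[1,2]$ and $s\in I=[2,17]$, and $\kappa$ is one of the $3/\eta$ points of $\eta\mathbb Z\cap[1,4)$.

With $\sigma=s-\eta t_2\ge1$, the phase becomes
$$k\Theta(\rho\zeta\sqrt\sigma)=M\zeta\kappa c_1\sqrt s+M\zeta^q\,\Phi,$$
where
$$\Phi=c_1t_1\sqrt s+(\kappa+\eta t_1)\Big(-\frac{c_1t_2}{\sqrt\sigma+\sqrt s}+t_3^{q-1}\sigma^{q/2}\Lambda(t_3\zeta\sqrt\sigma)\Big).$$
The term $M\zeta\kappa c_1\sqrt s$ does not depend on $t$, so we absorb its exponential into $g$. The amplitude $\beta(\sigma)\varphi(t_3\zeta\sqrt\sigma)$ is supported in $I$, and its $C^2$ norm in $s$ is uniformly bounded.

**Non-degeneracy.** Regard $p=(\zeta,\kappa)$ as a continuous parameter. The phase $\Phi$ is analytic near $\zeta=0$, and at $\zeta=0$ it equals
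$$c_1t_1s^{1/2}-\tfrac12\kappa c_1t_2s^{-1/2}+\kappa\Lambda(0)t_3^{q-1}s^{q/2}.$$
Its three $t$-derivatives are non-zero multiples of $s^{\alpha_i}$, with $(\alpha_1,\alpha_2,\alpha_3)=(\frac12,-\frac12,\frac q2)$. These exponents are distinct and non-zero, so
$$\det\big(\partial_s^js^{\alpha_i}\big)_{i,j=1}^3=s^{\alpha_1+\alpha_2+\alpha_3-6}\,\alpha_1\alpha_2\alpha_3\prod_{i<j}(\alpha_j-\alpha_i)\ne0 .$$
By compactness we can fix $\zeta_0$ so that Lemma 2 applies on $P=[0,\zeta_0]\times[1,4]$. This choice does not depend on $g$, $v_0$, $M$ or $\varphi$.

**Summation.** Apply Lemma 2 with $\lambda=M\zeta^q$. We include the Jacobian $du=\zeta^2ds$ and sum the sixth powers over $\kappa$:
$$\iint\max_{M\le k\le2M}|Y_\zeta|^6\,dt_2\,dt_3\le C\eta^{-1}\zeta^{12}(M\zeta^q)^{-2}\log^4(2+M)\le C\zeta^4M^{-2}\log^4(2+M).$$
The last step uses $13-3q\ge4$.

The left side is an average over an interval of $v$ of length $\zeta^2\eta$, and $C$ is independent of $v_0$. Such intervals tile $[n,n+1]$, so the same bound holds for the integral over $(v,\rho)\in[n,n+1]\times[1,2]$. Taking sixth roots and summing $\zeta^{2/3}$ over dyadic $\zeta\le\zeta_0$ gives Eq. 5 for $Y$ on this square, for every $n\in\mathbb Z$. $\square$

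### C.3 COMPLETING THE PROOF

*Proof of Proposition 3.* For each $\mu\in\mathbb R$ and $R>0$, the map $x\mapsto\mu+Rx$ is an affine bijection of $\mathcal T_B$. By Fubini's theorem, almost every $x_*$ is generic and satisfies $\mu+Rx_*\notin Z$ for almost every $(\mu,R)$.

Such an $x_*$ has finitely many critical points, and they are also the critical points of $\mu+Rx_*$. Lemmas 4 and 5 show that, for almost every $(\mu,R)$, all points are good for $\mu+Rx_*$. Hence $h_{\mu+Rx_*}\in\mathcal F$.

The set $\{x:h_x\in\mathcal F\}$ is Borel. Applying Fubini's theorem again, we find one pair $(\mu,R)$ for which $h_{\mu+Rx_*}\in\mathcal F$ for almost every $x_*$. This proves the proposition. $\square$

*Proof of Theorem 1.* Let $g$ be a bounded Borel representative of $f^{(r)}$. For non-constant $x$, the function $y=f\circ x$ has a Lipschitz derivative of order $r-1$, and almost everywhere
$$y^{(r)}=(x')^{r-1}h_x+\tilde y .$$
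Here $\tilde y$ is a sum of functions $f^{(j)}\circ x$, $1\le j<r$, multiplied by trigonometric polynomials. It is Lipschitz, so it lies in $\mathcal F$. By Proposition 3, $y^{(r)}\in\mathcal F$ for almost every $x$.

For such an $x$, there is a non-increasing function $\omega$ tending to zero with
$$|\hat y(k)|\le\omega(|k|)\,|k|^{-r-1/3}\log(2+|k|)\qquad(k\ne0).$$
For $|m|\le B'<N/2$ and $l\ne0$, we have $|l|N/2\le|m+lN|\le3|l|N/2$. Lemma 1 now gives
$$E_N(f,x)\le C_r(2B'+1)\,\omega(N/2)\,\frac{\log N}{N^{r+1/3}}\sum_{l\ge1}\frac{\log(2l)}{l^{r+1/3}} .$$
The series converges, which proves the theorem. $\square$

## D OPTIMALITY OF THE EXPONENT

**Lemma 6.** *Let $x$ be a non-constant real trigonometric polynomial, and let $c=\max x'>0$. There is $c_x>0$ such that, for every large $M$, some integer $N=cM+O(M^{1/3})$ satisfies*
$$\big|\widehat{\cos(Mx)}(N)\big|\ge c_xM^{-1/3}.$$

*Proof.* Translate so that $x'(0)=c$, and hence $x''(0)=0$. Put $k=\lfloor cM\rfloor$ and $n=\lceil KM^{1/3}\rceil$, where $K$ is fixed below. With $\mathcal P_n$ the Fejér kernel, consider
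$$S_M=\frac1{2\pi}\int_{-\pi}^\pi\cos(Mx(\theta))e^{-ik\theta}\mathcal P_n(\theta)\,d\theta=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\widehat{\cos(Mx)}(k+j).$$
The substitution $\theta=s/n$ gives
$$2S_M=e^{iMx(0)}\int e^{i(cM-k)s/n}A_M(s)\,ds+e^{-iMx(0)}\int e^{-i(cM+k)s/n}\overline{A_M(s)}\,ds,$$
where
$$A_M(s)=\frac{\mathcal P_n(s/n)}{2\pi n}\,e^{iM(x(s/n)-x(0)-cs/n)}\,\mathbf 1_{|s|\le\pi n}.$$
Since $|A_M(s)|\le C\min(1,s^{-2})$, dominated convergence shows that $A_M$ converges in $L^1$ to
$$A(s)=\frac1{2\pi}\Big(\frac{\sin(s/2)}{s/2}\Big)^2e^{ix'''(0)s^3/(6K^3)} .$$
As $K\to\infty$ we have $\int A\to1$. Fix $K$ with $|\int A|>1/2$.

The first integral in $2S_M$ tends to $\int A$. The second tends to zero by the Riemann–Lebesgue lemma, because $(cM+k)/n\to\infty$. Thus $|S_M|\ge1/4$ for large $M$. The Fejér weights sum to $n$, so one of the coefficients has modulus at least $1/(4n)$. $\square$

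*Proof of Theorem 2.* Choose $M_1\ge4$ and $M_{j+1}\ge M_j^2$ so large that $\varepsilon_N\le4^{-j}$ whenever $N\ge\sqrt{M_j}$. Define
$$f(u)=\sum_{j\ge1}2^{-j}M_j^{-r}\cos(M_ju).$$
Then $f\in C^r$, and its derivatives up to order $r$ are bounded by one.

Fix a non-constant $x$, and let $N_j\sim cM_j$ be given by Lemma 6. We estimate the contributions to $\hat y(N_j)$.

- The term $j$ contributes at least $c_x2^{-j}M_j^{-r-1/3}$ in modulus.
- For $i<j$, integrating by parts $2r+2$ times bounds the coefficient of $\cos(M_ix)$ by $C(M_i/N_j)^{2r+2}=O(M_j^{-r-1})$. The weights of these terms sum to at most one.
- The terms $i>j$ contribute at most $M_{j+1}^{-r}\le M_j^{-r-1}$.

Since $2^j\le\sqrt{M_j}$, the term $j$ dominates for large $j$. Lemma 1 then gives
$$E_{N_j}(f,x)\ge|\hat y(N_j)|\ge c'\,2^{-j}N_j^{-r-1/3}$$
with $c'>0$. For large $j$ we also have $\varepsilon_{N_j}\le4^{-j}$. The ratio in the theorem is therefore at least $c'2^j$ at $N=N_j$, and it tends to infinity. $\square$
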